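# Signal Decay and Chaos in Randomly Initialized Diagonal Circulant Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagonal circulant neural networks come with an initialization that makes the output covariance independent of the depth. We ask what a single network drawn from this initialization does, and show that it behaves unlike a dense network however wide it is. Its squared signal decays like $e^{-\gamma L}$ with the depth $L$, where $\gamma$ remains positive at infinite width. Distinct inputs do not become aligned. Instead, any two are sent to the same random angle, which we express through the extinction probability of a branching process in a random environment. This happens as soon as the input angle exceeds $e^{-\gamma L/2}$ on the exponential scale, and that threshold is sharp. The results require no relation between depth and width for leaky ReLU, and hold up to exponential depth for ReLU. The cause is a single eigenvalue of each circulant factor. Exchanging the two factors restores the dense behaviour.

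## 1 Introduction

Structured weight matrices are a standard way to make neural networks small. In a diagonal circulant neural network (DCNN), each weight matrix is a product $DC$ of a diagonal and a circulant matrix, so a layer of width $n$ has only $2n$ weights [1, 16]. To train deep DCNNs, Araujo et al. [1] proposed to fill $C$ with Gaussian entries and $D$ with random signs. They proved that the output covariance is then independent of the depth, and concluded that the signal neither vanishes nor explodes. Yet their experiments show that deep DCNNs are hard to train unless the non-linearities are weakened or partly removed.

A covariance is an average over networks, whereas one trains a single network. For wide dense ReLU networks the distinction is minor. A typical network preserves norms, and it slowly aligns all its inputs. It is natural to ask whether the same is true of DCNNs:

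> **Q1** *Does a typical wide DCNN preserve the norm of its input?*
>
> **Q2** *What does it do to the angle between two inputs?*

The answer to **Q1** is no. We prove that the signal vanishes exponentially fast at every width, and we identify the limiting rate $\gamma>0$.

For **Q2**, we determine the output angle as width and depth tend to infinity together. The network is chaotic: it magnifies small angles by $e^{\gamma/2}$ per layer. It sends the directions of a finite data set to a regular simplex, whose opening angle is random and does not depend on the data. We also compute how $\gamma$ falls under the two modifications that [1] found helpful.

**Outline of the paper:** Section 2 reviews earlier work. Section 3 describes the mechanism and proves decay at every width. Section 4 states the limit theorems. Section 5 treats two variants of the architecture, and Section 6 concludes. The proofs are in the supplemental material.

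## 2 Related Work

Circulant layers were used for compression by Cheng et al. [6], and cascades of diagonal and Fourier-type factors were proposed by Moczulski et al. [16]. The only analysis of deep random DCNNs that we know is the covariance computation of [1, Proposition 4]. Our results are consistent with that proposition, but show that it does not describe a typical network. The mean field theory of convolutional networks [19] sends the number of channels to infinity, which averages out the effect studied here. Random limiting kernels are known to arise from other kinds of dependence between weights [13].

**Comparison with dense networks.** At infinite width, correlations in a dense network follow a deterministic recursion [9, 17]. Liang and Tran-Bach [14] identified it with the recursion of a Galton–Watson process, which is critical for ReLU. We borrow this idea. In a DCNN the offspring law is random and the process is supercritical.

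At finite width, the typical signal of a dense network also decays [10]. Kogler et al. [12] compute the exponent for leaky ReLU, and Caesar [4] computes the related shift of the edge of chaos. The decay exponent is $O(1/n)$, whereas ours has a positive limit. Jakub and Nica [11] find that finite width accelerates the collapse of angles in dense ReLU networks. We prove that angles in a DCNN do not collapse.

**Comparison with centered networks.** ReLU networks are known to become chaotic when the mean of the activations is removed, by batch normalization [20], by centering [15], or by anti-correlated weights [18]. These analyses take the width to infinity first. Daneshmand et al. [8] prove finite-width rank bounds for linear networks with batch normalization. In a DCNN the mean is not removed. It is multiplied by a standard Gaussian variable, and this turns out to be enough. We know of no earlier theorem that gives a non-trivial limiting angle for a plain leaky ReLU network with no relation between depth and width.

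## 3 A primer on random circulant layers and a first result

Vectors are indexed by $\mathbb Z_n$, with $n\ge2$. We use the normalized inner product $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and its norm. The mean of $u$ is $m(u)=\langle u,\mathbf 1\rangle$, and its centered part is $u^\circ=u-m(u)\mathbf 1$.

Fix a slope $a\in[0,1)$, where $a=0$ gives ReLU, and set
$$\phi(z)=\sqrt{\tfrac2{1+a^2}}\,\max(z,az)=\alpha z+\beta|z|,\qquad \alpha=\tfrac{1+a}{\sqrt{2(1+a^2)}},\quad\beta=\tfrac{1-a}{\sqrt{2(1+a^2)}}.$$
Thus $\alpha^2+\beta^2=1$ and $\alpha\ge\beta>0$.

**Definition 1 (Random DCNN).** A *random layer* is the map $u\mapsto\phi(DCu)$. Here $(Cu)_i=\sum_jc_{i-j}u_j$ with $c_j\sim N(0,1/n)$, the matrix $D$ is diagonal with uniform signs, and all entries are independent. The network $\mathcal N_L$ is the composition of $L$ independent layers $(D_l,C_l)$.

For $a=0$ this is the initialization of [1] with zero biases, the factor $\sqrt2$ having been moved into $\phi$. By homogeneity, changing the variance of the weights changes no angle.

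The constant vector is an eigenvector of $C$, with eigenvalue $g=\sum_jc_j\sim N(0,1)$. Hence
$$Cu=g\,m(u)\mathbf 1+Cu^\circ.\tag{1}$$
The vector $Cu^\circ$ is centered. It is uncorrelated with $g$, and therefore independent of it. After an activation, the mean carries a fixed fraction of $\|u\|^2$, about one third for ReLU. This fraction is multiplied by the single variable $g^2$, and no amount of width averages it out.

**Theorem 1 (Decay at every width).** *Let $\rho_*=2\beta^2/\pi$. For all $n$, $L\ge1$ and $x$,*
$$\mathbb E\|\mathcal N_L(x)\|^2=\|x\|^2,\qquad\text{but}\qquad\mathbb E\|\mathcal N_L(x)\|\le\Big(1-\frac{\rho_*^2}{\pi e}\Big)^{L-1}\|x\|.$$

The constant second moment is thus carried by exponentially rare networks.

## 4 Analysis of deep random DCNNs

We first define the limiting objects. Let $\xi,\xi'$ be standard Gaussian variables with correlation $r$. For $\tau\in\mathbb R$, put
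$$M(\tau)=\mathbb E|\tau+\xi|,\qquad V(\tau)=1+\tau^2-\beta^2M(\tau)^2,\qquad T(\tau)=\frac{\beta M(\tau)}{\sqrt{V(\tau)}},$$
$$F_\tau(r)=\frac{\alpha^2(\tau^2+r)+\beta^2\operatorname{Cov}(|\tau+\xi|,|\tau+\xi'|)}{V(\tau)}.$$
Also put $\psi(\rho)=-\mathbb E\log(1-\rho+\rho\xi^2)$. Let $g_l$ be the eigenvalue of $C_l$ on $\mathbf 1$, and extend $(g_l)$ to an i.i.d. sequence indexed by $\mathbb Z$.

**Proposition 2.** *The recursion $t_l=T(g_lt_{l-1})$, $l\in\mathbb Z$, has a unique solution. It is stationary, and $t_l$ is a function of $(g_j)_{j\le l}$. Write $\tau_l=g_lt_{l-1}$ and $\rho_l=t_l^2/(1+t_l^2)$. Then $\rho_*\le\rho_l\le\beta^2$, each $F_\tau$ is a probability generating function, and*
$$\gamma:=\mathbb E\,\psi(\rho_0)=\mathbb E\log F'_{\tau_0}(1)\qquad\text{satisfies}\qquad0<\psi(\rho_*)\le\gamma\le\psi(\beta^2).$$

For ReLU this gives $\gamma\ge\psi(1/\pi)\approx0.07$.

**Definition 2 (Limiting cosine).** Consider a branching process with one ancestor, in which generation $i\ge0$ reproduces with generating function $F_{\tau_{L-i}}$. Let
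$$q_L=\lim_{k\to\infty}F_{\tau_L}\circ F_{\tau_{L-1}}\circ\cdots\circ F_{\tau_{L-k+1}}(0)$$
be its extinction probability given $(g_l)$. The *limiting cosine* is $\kappa_L=\rho_L+(1-\rho_L)q_L$.

This is a branching process in a random environment [2], and $\gamma>0$ says that it is supercritical. The law of $\kappa_L$ depends only on $a$.

Call a sequence of pairs $(n,L)$ *admissible* if $n\to\infty$, $L\to\infty$ and, when $a=0$, $L\le e^{n/100}$. Some exponential restriction is necessary for ReLU, because each layer sends a nonzero vector to zero with probability $2^{-n}$. In the next two theorems the inputs are arbitrary nonzero vectors, which may depend on $n$ and $L$.

**Theorem 3 (Exact rate).** *Along every admissible sequence,*
$$\frac1L\log\frac{\|\mathcal N_L(x)\|^2}{\|x\|^2}\longrightarrow-\gamma\qquad\text{in probability}.$$

We now state our main result. Let $\theta_0$ be the angle between $x$ and $x'$. Let $\theta_L$ be the angle between $\mathcal N_L(x)$ and $\mathcal N_L(x')$, taken to be $0$ if either vanishes.

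**Theorem 4 (Universal angle and sharp threshold).** *Along every admissible sequence, the following hold.*

1. *If $\sin\theta_0\ge e^{-bL}$ for a fixed $b<\gamma/2$, then $\cos\theta_L-\kappa_L\to0$ in probability.*
2. *If $\theta_0\le e^{-bL}$ for a fixed $b>\gamma/2$, then $\theta_L\to0$ in probability.*

*Moreover, $\rho_*\le\kappa_0<1$ almost surely, and $1$ is in the support of $\kappa_0$. In particular, $\kappa_0$ is not constant.*

For a fixed number of inputs that pairwise satisfy condition 1, the Gram matrix of the normalized outputs is therefore
$$(1-\kappa_L)I+\kappa_L\mathbf 1\mathbf 1^\top+o_P(1).$$
The limit has full rank and retains nothing of the input geometry. It depends on the weights only through the eigenvalues $g_l$.

The main step in the proof is a bound that holds at a fixed width. Put $p_n=0$ if $a>0$, and $p_n=ne^{-n/96}$ if $a=0$.

**Theorem 5 (No collapse at fixed width).** *For $0<b<\gamma/2$ there are $\nu,K,n_0>0$, depending only on $a$ and $b$, with the following property. For all $n\ge n_0$, $L\ge1$, $\varepsilon>0$ and non-collinear $x,x'$,*
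$$\mathbb P(\theta_L\le\varepsilon)\le K\varepsilon^\nu\Big(1+(e^{bL}\sin\theta_0)^{-\nu}\Big)+Lp_n.$$

For leaky ReLU, one sufficiently large width thus prevents collapse at all depths.

## 5 How to reduce the rate

Rescaling the weights by $e^{\gamma/2}$ cancels the decay rate in Theorem 3, but leaves Theorem 4 unchanged. No choice of variance removes the chaos. The architecture, however, does affect it.

**Non-linearity function.** Since $\psi(\rho)\sim\rho^2$ as $\rho\to0$, Proposition 2 shows that $\gamma$ has order $(1-a)^4$ as $a\to1$. One can also use fewer activations, and then the rate is explicit.

**Proposition 6.** *Fix $j\ge2$, and replace each layer by a block $u\mapsto\phi(D_jC_j\cdots D_1C_1u)$. Let $L$ count blocks, and let $g_l$ refer to the first circulant factor of block $l$. Then Theorems 3, 4 and 5 hold with*
$$t_l=T(0),\qquad\gamma=\psi(\rho_*),\qquad F_\tau(r)\ \text{ replaced by }\ F_0\Big(\frac{\tau^2+r}{1+\tau^2}\Big).$$

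The setting selected empirically in [1] has slope $1/2$ and $j=3$. Its rate per factor $DC$ is $\frac13\psi(\frac1{5\pi})\approx0.0012$, more than fifty times smaller than that of the plain ReLU network. This agrees with the trends reported in [1], although we do not prove that $\gamma$ governs training.

**Order of the factors.** The products $DC$ and $CD$ have identical covariances [1, Lemma 2]. In $CD$, however, the signs destroy the mean before $C$ acts.

**Proposition 7.** *Replace each layer by $u\mapsto\phi(CDu)$, and let $f(r)=\mathbb E\,\phi(\xi)\phi(\xi')$. For fixed $L$ and unit inputs $x,x'$, as $n\to\infty$,*
$$\langle\mathcal N_L(x),\mathcal N_L(x')\rangle-f^{\circ L}(\langle x,x'\rangle)\to0\qquad\text{in probability}.$$

This is the dense recursion, in which norms are preserved and $f^{\circ L}\to1$. One-layer statements of this kind are known for structured embeddings [7]. We include it to show that the two orders behave in opposite ways.

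## 6 Conclusion

A wide DCNN at initialization does not imitate a dense network. One eigenvalue per layer stays visible at every width, and these eigenvalues determine both the decay of the signal and the geometry of the outputs. Our results concern networks with zero biases, before training. The effect of biases and the consequences for gradient descent remain open.

---

# Supplemental Material

## A. Notations & basic estimates

The letter $K\ge1$ denotes constants that do not depend on $n$, $L$ or the inputs. Products and functions of vectors are taken entrywise. For one layer we write
$$u^+=\phi(DCu)=\alpha Dz+\beta|z|,\qquad z=Cu.$$
For the network we write $u^l=\mathcal N_l(x)$ and $v^l=\mathcal N_l(x')$. Averaging over the signs gives
$$\mathbb E[\|u^+\|^2\mid C]=\|Cu\|^2,\qquad\mathbb E\|u^+-v^+\|^2\le\|u-v\|^2.\tag{2}$$

Let $\hat u(k)=\frac1n\sum_ju_je^{-2\pi\mathrm ijk/n}$, so that $\sum_k|\hat u(k)|^2=\|u\|^2$. Then $\widehat{Cu}(k)=\lambda_k\hat u(k)$. The $\lambda_k$ are independent apart from the relation $\lambda_{-k}=\bar\lambda_k$. The variable $|\lambda_k|^2$ is $\chi^2_1$ if $2k=0$, and standard exponential otherwise.

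Define the norm $\omega(u)=\max_k|\hat u(k)|$, which satisfies $|m(u)|\le\omega(u)\le\|u\|$. The covariances
$$R_{uv}(j)=\mathbb E\,(Cu)_i(Cv)_{i+j}=\tfrac1n\textstyle\sum_lu_lv_{l+j}$$
satisfy, by Parseval's identity,
$$\frac1n\sum_jR_{uv}(j)^2=\sum_k|\hat u(k)|^2|\hat v(k)|^2\le\omega(u)^2\|v\|^2.\tag{3}$$

The symbols $o_P$ and $O_P$ refer to a sequence with $n\to\infty$ and arbitrary inputs, so statements that use them are uniform in the inputs. A random vector is *flat* if $\|u\|=O_P(1)$ and $\omega(u)=o_P(1)$. A variable $X\ge0$ is *bounded below* if $1/X=O_P(1)$. Estimates for fixed vectors will be applied conditionally to random vectors that are independent of the matrix involved.

**Lemma 1.** *Let $u,v$ be fixed vectors.*

(a) *$\mathbb E\,m(Du)^2=\|u\|^2/n$ and $\mathbb E\,\omega(Du)^4\le3\|u\|^4/n$.*

(b) *$\mathbb E(\langle Cu,Cv\rangle-\langle u,v\rangle)^2\le2\,\omega(u)^2\|v\|^2$.*

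(c) *If $\mu$ is the minimum of $\|Cy\|$ over the unit vectors $y$ of a fixed plane, then $\mathbb E\mu^{-1/4}\le K$.*

(d) *If $\|u\|=1$, then $\mathbb E(1+\|Cu\|^2)^{-1}\le\vartheta$ for an absolute constant $\vartheta<1$.*

*Proof.* (a) Each Fourier coefficient of $Du$ is a Rademacher sum with second moment $\|u\|^2/n$. Its fourth moment is therefore at most $3\|u\|^4/n^2$. Sum over the $n$ frequencies.

(b) We have $\langle Cu,Cv\rangle=\sum_k|\lambda_k|^2b_k$, where $b_k=b_{-k}=\operatorname{Re}\big(\hat u(k)\overline{\hat v(k)}\big)$. This has mean $\langle u,v\rangle$ and variance $2\sum_kb_k^2$.

(c) Let $y_1,y_2$ be an orthonormal basis of the plane. For a unit vector $y$ in the plane, Jensen's inequality gives
$$\|Cy\|^{-1/4}\le\sum_k|\lambda_k|^{-1/4}|\hat y(k)|^2\le\sum_k|\lambda_k|^{-1/4}\big(|\hat y_1(k)|^2+|\hat y_2(k)|^2\big).$$
The right side does not depend on $y$ and has bounded mean.

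(d) By Jensen's inequality, $(1+\|Cu\|^2)^{-1}\le\sum_k|\hat u(k)|^2(1+|\lambda_k|^2)^{-1}$. ∎

Suppose $u,v$ have norm $O_P(1)$, and put $z=Cu$, $z'=Cv$. These vectors have conditionally Gaussian entries, so $z|z'|$ and $|z|z'$ have norm $O_P(1)$. Lemma 1(a) gives
$$m(u^+)=\beta m(|z|)+o_P(1),\qquad\langle u^+,v^+\rangle=\alpha^2\langle z,z'\rangle+\beta^2\langle|z|,|z'|\rangle+o_P(1).\tag{4}$$
In particular, $\|u^+\|^2=\|z\|^2+o_P(1)$.

The next lemma replaces the law of large numbers that is available for independent neurons.

**Lemma 2.** *Let $y,u,v$ have norm at most $1$, and suppose that $\omega(u)$, $\omega(v)$, $|\langle y,u\rangle|$ and $|\langle y,v\rangle|$ are at most $\varepsilon$. Let $h:\mathbb R^3\to\mathbb R$ satisfy*
$$|h(0)|\le A,\qquad|h(p)-h(p')|\le A(1+|p|+|p'|)\,|p-p'|.$$
*Assume that $\mathbb E\,h(z,(Cu)_0,(Cv)_0)=0$ for every $z\in\mathbb R$. Then $w_i=h((Cy)_i,(Cu)_i,(Cv)_i)$ satisfies $\mathbb E\,\omega(w)^4\le KA^4\sqrt\varepsilon$.*

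*Proof.* We use the standard identity
$$\sum_k|\hat w(k)|^4=n^{-3}\sum_{i,j,l}w_iw_{i+j}w_{i+l}w_{i+j+l}.$$
Each summand is a function $H(X)$ of a Gaussian vector $X\in\mathbb R^{12}$, with some covariance $\Sigma$. Define a Gaussian vector $X'$, with covariance $\Sigma'$, as follows. Keep the joint law of the four entries of $Cy$. Replace the four pairs of entries of $(Cu,Cv)$ by independent copies that are also independent of $Cy$. The hypothesis on $h$ gives $\mathbb EH(X')=0$.

A nonzero entry of $\Sigma-\Sigma'$ is $\langle y,u\rangle$, $\langle y,v\rangle$, or a covariance $R$ involving $u$ or $v$ at one of the lags $\pm j,\pm l,\pm j\pm l$. Each of these lags is uniform when $(j,l)$ is uniform. By (3), the average of $\|\Sigma-\Sigma'\|_{\rm op}^2$ is at most $K\varepsilon^2$.

Couple $X=\Sigma^{1/2}\Gamma$ and $X'=\Sigma'^{1/2}\Gamma$, with $\Gamma$ standard Gaussian. We have
$$|H(X)-H(X')|\le KA^4(1+|X|+|X'|)^7|X-X'|.$$
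The standard inequality $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{\rm op}\le\|\Sigma-\Sigma'\|_{\rm op}^{1/2}$ then gives $|\mathbb EH(X)|\le KA^4\|\Sigma-\Sigma'\|_{\rm op}^{1/2}$. Averaging over $i,j,l$ proves the lemma. ∎

By rescaling, Lemma 2 also applies when the norms and $A$ are $O_P(1)$. Condition on $g$ in (1), and apply the lemma to $u^\circ$, with $y=0$ and with $h$ equal to $|g\,m(u)+\cdot\,|$ minus its expectation. This shows:
$$\text{if }\|u\|=O_P(1)\text{ and }u^\circ\text{ is flat, then }|Cu|^\circ\text{ is flat.}\tag{5}$$

## B. Proofs of Section 3

*Proof (Theorem 1).* The first claim follows from (2). For the second, fix $u\ne0$, and let $\rho=m(u)^2/\|u\|^2$ and $Y=\rho(g^2-1)$. By (1) and (2), $\mathbb E[\|u^+\|^2\mid g]=\|u\|^2(1+Y)$. Hence $\mathbb E\|u^+\|\le\|u\|\,\mathbb E\sqrt{1+Y}$.

Since $\mathbb EY=0$ and $(\mathbb E|g^2-1|)^2=8/(\pi e)$, the Cauchy–Schwarz inequality gives
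$$1-\mathbb E\sqrt{1+Y}=\tfrac12\mathbb E(\sqrt{1+Y}-1)^2\ge\frac{(\mathbb E|Y|)^2}{2\,\mathbb E(\sqrt{1+Y}+1)^2}\ge\frac{\rho^2}{\pi e}.$$
Put $A_l=\mathbb E\|u^l\|$. With the convention $0/0=0$, Hölder's inequality yields
$$A_{l+1}\le A_l-\frac1{\pi e}\mathbb E\frac{m(u^l)^4}{\|u^l\|^3}\le A_l-\frac{(\mathbb E\,m(u^l))^4}{\pi e\,A_l^3}.$$
For $l\ge1$, each entry of $C_lu^{l-1}$ is conditionally $N(0,\|u^{l-1}\|^2)$. Therefore $\mathbb E\,m(u^l)=\sqrt{\rho_*}\,A_{l-1}\ge\sqrt{\rho_*}\,A_l$, and the bound follows. ∎

## C. Proofs of Section 4

### C.1 The limiting process

*Proof (Proposition 2).* Since $\tau^2\le M^2\le1+\tau^2$, we have $\frac12\le V(\tau)\le1+\alpha^2\tau^2$. The function $T$ is even, and
$$S:=\frac{T^2}{1+T^2}=\frac{\beta^2M^2}{1+\tau^2}\le\beta^2\le\frac12.$$
For $\tau>0$ we have $M'=\mathbb P(|\xi|<\tau)$ and $M=\tau M'+\sqrt{2/\pi}\,e^{-\tau^2/2}$. Differentiating,
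$$\frac{\tau T'}{T}=\frac1{1-S}\Big(\frac{\tau M'}M-\frac{\tau^2}{1+\tau^2}\Big)=\frac1{1-S}\cdot\frac{\tau M'}M\cdot\frac{\mathbb E\big[\xi^2\,\big|\,|\xi|<\tau\big]}{1+\tau^2}.$$
The conditional expectation is at most $\min(\tau^2/3,1)$. The three factors are therefore at most $2$, $1$ and $1/4$, so $0\le\tau T'/T\le1/2$.

It follows that each map $t\mapsto T(gt)$ sends $\mathbb R$ into $[T(0),\beta/\alpha]$, and is a $\frac12$-contraction of that interval in the metric $|\log t-\log t'|$. Iterating from the remote past gives the unique solution and the bounds on $\rho_l$.

The Hermite expansion of $|\tau+\xi|$ gives
$$\operatorname{Cov}(|\tau+\xi|,|\tau+\xi'|)=\sum_{k\ge1}M^{(k)}(\tau)^2\,r^k/k!.$$
The derivative of this series at $r=1$ is $\mathbb E\operatorname{sgn}(\tau+\xi)^2=1$. Thus $F_\tau$ has nonnegative coefficients, and
$$F_\tau(1)=1,\qquad F_\tau(0)=\frac{\alpha^2\tau^2}{V(\tau)},\qquad F'_\tau(1)=\frac1{V(\tau)}=\frac{1+T(\tau)^2}{1+\tau^2}.\tag{6}$$
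By stationarity, $\mathbb E\log F'_{\tau_1}(1)=-\mathbb E\log\frac{1+g_1^2t_0^2}{1+t_0^2}=\mathbb E\psi(\rho_0)$. Finally, $\psi$ is strictly convex with $\psi(0)=\psi'(0)=0$, so it is positive and increasing on $(0,1)$. ∎

### C.2 Convergence to the limiting process

Put $t(u)=m(u)/\|u^\circ\|$, and let $r(u,v)$ be the cosine of the angle between $u^\circ$ and $v^\circ$. Call $u$ *regular* if $u^\circ\ne0$ with probability tending to one, $t(u)=O_P(1)$, and $u^\circ/\|u^\circ\|$ is flat.

**Lemma 3.** *Let $u,v$ be regular and independent of the layer, with $t(u)-t(v)=o_P(1)$. Put $\tau=g\,t(u)$. Then $u^+$ is regular and, up to errors $o_P(1)$,*
$$t(u^+)=T(\tau),\qquad\frac{\|u^+\|^2}{\|u\|^2}=\frac{1+\tau^2}{1+t(u)^2},\qquad r(u^+,v^+)=F_\tau(r(u,v)).$$

*Proof.* Rescale so that $\|u^\circ\|=\|v^\circ\|=1$. Put $r=r(u,v)$ and $\tau'=g\,t(v)=\tau+o_P(1)$. By (1), $z=\tau\mathbf 1+Cu^\circ$ and $z'=\tau'\mathbf 1+Cv^\circ$.

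Lemma 1(b) gives $\langle z,z'\rangle=\tau\tau'+r+o_P(1)$. Lemma 2, applied conditionally on $g$, gives
$$m(|z|)=M(\tau)+o_P(1),\qquad\langle|z|,|z'|\rangle=\mathbb E_{\xi,\xi'}|\tau+\xi||\tau'+\xi'|+o_P(1).$$
Substituting in (4),
$$m(u^+)=\beta M(\tau)+o_P(1),\qquad\langle(u^+)^\circ,(v^+)^\circ\rangle=V(\tau)F_\tau(r)+o_P(1).$$
The same computation for the pairs $(u,u)$ and $(v,v)$ shows that both centered outputs have squared norm $V(\tau)+o_P(1)$. Since $V\ge\frac12$, the three formulas follow. The vector $(u^+)^\circ$ is flat by Lemma 1(a) and (5). ∎

An input need not be regular: it may be constant or periodic, for example. Depth takes care of this.

**Lemma 4.** *Along every admissible sequence, $u^L$ is regular and $t(u^L)=t_L+o_P(1)$.*

*Proof.* First fix $k$ and a unit input $u^0$. Put $z^l=C_lu^{l-1}$, and define
$$\bar u^0=0,\qquad\bar u^l=\alpha D_lz^l+\beta|C_l\bar u^{l-1}|.$$
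By induction, using Lemma 1(a) and (5), $(\bar u^k)^\circ$ is flat. Also $\|u^l-\bar u^l\|\le\beta\|C_l(u^{l-1}-\bar u^{l-1})\|$. Hence
$$\omega((u^k)^\circ)\le\|u^k-\bar u^k\|+o_P(1),\qquad\mathbb E\|u^k-\bar u^k\|^2\le\beta^{2k}.\tag{7}$$

We next show that $\|u^k\|$ is much larger than $\beta^k$. The vector $D_lz^l$ is flat, and its inner product with $|z^l|$ is $o_P(1)$. By Lemma 1(b),
$$\|z^{l+1}\|^2=\|z^l\|^2(\alpha^2+\beta^2X_l)+o_P(1).$$
Here $X_l=\|C_{l+1}y^l\|^2$, where $y^l$ is a unit vector determined by the first $l$ layers, with $|z^l|=\|z^l\|y^l$. Using $\alpha\ge\beta$ and (4),
$$\|u^k\|^2\ge\beta^{2k}\|z^1\|^2\prod_{l=1}^{k-1}(1+X_l)-o_P(1).$$
By Lemma 1(c,d), $\mathbb E\|z^1\|^{-1/4}\le K$ and $\mathbb E\prod_{l<k}(1+X_l)^{-1}\le\vartheta^{k-1}$. Together with (7) and Markov's inequality, this gives, for every $\varepsilon>0$,
$$\lim_{k\to\infty}\limsup_{n\to\infty}\sup_{u^0}\mathbb P\big(\omega((u^k)^\circ)\ge\varepsilon\|u^k\|\big)=0.$$

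Now take an admissible sequence. The vector $u^L$ is nonzero almost surely if $a>0$, and with probability at least $1-L2^{-n}$ if $a=0$. Applying the last display to the last $k$ layers gives $\omega((u^L)^\circ)/\|u^L\|=o_P(1)$. Applying (4) and Lemma 1(c) to $u^{L-1}/\|u^{L-1}\|$ gives $|m(u^L)|/\|u^L\|\le\beta+o_P(1)$. Hence $u^L$ is regular.

The same holds for $u^{L-k}$ with $k$ fixed. By Lemma 3, up to $o_P(1)$, $t(u^L)$ is the image of $t(u^{L-k})$ under the last $k$ maps $t\mapsto T(g_lt)$. By contraction, this image is within $K2^{-k}$ of $t_L$. Let $k\to\infty$. ∎

### C.3 Control of exceptional layers

When $L$ is much larger than $n$, some layers will violate the approximations above. We need a bound on the harm that such a layer can do.

Let $\Lambda=[0,\infty)$ if $a>0$ and $\Lambda=\mathbb R$ if $a=0$. Define the *separation*
$$s(u,v)=\operatorname{dist}(v,\Lambda u)/\|v\|.$$
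If $\theta$ is the angle between $u$ and $v$, then $\sin\theta\le s\le\min(\theta,1)$. Moreover, $s\to0$ forces $\theta\to0$ if $a>0$, or if both vectors are nonnegative.

**Lemma 5.** *Let $u,v$ be unit vectors with $s=s(u,v)>0$. There is an event $G$ with $\mathbb P(G^c)\le p_n$, on which $u^+$ and $v^+$ are almost surely nonzero, such that*
$$\mathbb E\big[s(u^+,v^+)^{-1/8}+\|v^+\|^{-1/8};\,G\big]\le Ks^{-1/8}.$$

*Proof.* Let $\mu$ be as in Lemma 1(c), for a plane containing $u$ and $v$.

*Case $a>0$.* The function $\phi$ is positively homogeneous, with slopes at least $\alpha-\beta>0$. So for every $\lambda\in\Lambda$,
$$\|v^+-\lambda u^+\|\ge(\alpha-\beta)\|C(v-\lambda u)\|\ge(\alpha-\beta)\mu s.$$
Take $G$ to be the whole space. The claim follows from Lemma 1(c), $\mathbb E\|v^+\|^2=1$ and Cauchy–Schwarz.

*Case $a=0$.* Put $z=Cu$, $z'=Cv$ and $\Delta_{ii'}=z_iz'_{i'}-z_{i'}z'_i$. Writing $v$ as a multiple of $u$ plus a vector of norm $s$ shows that $\mathbb E\Delta_{ii'}^2\le12s^2$. The Gram determinant of $z,z'$ is
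$$\frac1{2n^2}\sum_{i,i'}\Delta_{ii'}^2\ge\mu^4s^2,$$
and $\mathbb E\mu^4\ge1/K$ by Lemma 1(c). By stationarity, there is therefore a set $J$ of at least $n/K$ nonzero lags $j$ with $\mathbb E\Delta_{i,i+j}^2\ge s^2/K$.

The Carbery–Wright inequality [5] states that $\mathbb P\big(|P|\le\varepsilon(\mathbb EP^2)^{1/2}\big)\le K\sqrt\varepsilon$ for every nonzero polynomial $P$ of degree at most two in independent Gaussian variables. It gives
$$\mathbb E|\Delta_{i,i+j}|^{-1/4}\le Ks^{-1/4}\qquad(j\in J).\tag{8}$$

For signs $\sigma,\sigma'$, let
$$\Delta^{\sigma\sigma'}_{ii'}=\phi(\sigma z_i)\phi(\sigma'z'_{i'})-\phi(\sigma'z_{i'})\phi(\sigma z'_i).$$
Since $\phi(z)-\phi(-z)=2\alpha z$, we have $\sum_{\sigma,\sigma'}\sigma\sigma'\Delta_{ii'}^{\sigma\sigma'}=4\alpha^2\Delta_{ii'}$. Given $C$, we can thus designate, for each pair $\{i,i'\}$, signs with $|\Delta^{\sigma\sigma'}_{ii'}|\ge\alpha^2|\Delta_{ii'}|$. Call the pair *good* if $D$ has these signs at $i$ and $i'$.

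For each $j\in J$, choose at least $n/3$ disjoint pairs $\{i,i+j\}$. This is possible because a cycle of length $\ell\ge2$ contains $\lfloor\ell/2\rfloor\ge\ell/3$ disjoint edges. Given $C$, these pairs are good independently with probability $1/4$. Let $G$ be the event that, for every $j\in J$, at least one eighth of them are good. Hoeffding's inequality and a union bound give $\mathbb P(G^c)\le ne^{-n/96}$.

On $G$ we have a list of at least $n^2/K$ good pairs, in which each pair occurs at most twice. So the Gram determinant $Q$ of $u^+,v^+$ is at least $1/K$ times the average of $\Delta^2$ over this list. By Jensen's inequality,
$$Q^{-1/8}\le Kn^{-2}\sum_{j\in J}\sum_i|\Delta_{i,i+j}|^{-1/4}\qquad\text{on }G.$$
Hence $\mathbb E[Q^{-1/8};G]\le Ks^{-1/4}$ by (8). Finally,
$$s(u^+,v^+)^{-1}=\|u^+\|\|v^+\|Q^{-1/2},\qquad\|v^+\|^{-1}\le\|u^+\|Q^{-1/2},$$
and Cauchy–Schwarz concludes. ∎

*Proof (Theorem 3).* Let
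$$I_l=\log\frac{\|u^l\|^2}{\|u^{l-1}\|^2},\qquad I_l^*=\log\frac{1+\tau_l^2}{1+t_{l-1}^2}.$$
At layer $l$, apply Lemma 5 with $v=u^{l-1}/\|u^{l-1}\|$ and a unit vector $u$ orthogonal to $v$. Let $H_l$ be the intersection of the first $l$ events $G$. Then $\mathbb P(H_L)\ge1-Lp_n\to1$, and $\mathbb E[e^{I_l}+e^{-I_l/16};H_l]\le K$. The variables $I_l1_{H_l}$ are therefore uniformly integrable.

By Lemmas 3 and 4, $\mathbb E|I_l1_{H_l}-I_l^*|\to0$ along every admissible sequence $(n,l)$, and hence uniformly for $\sqrt L\le l\le L$. The first $\sqrt L$ terms contribute $O(\sqrt L)$ in mean. The sequence $(I_l^*)$ is a stationary function of an i.i.d. sequence and has mean $-\gamma$. The ergodic theorem concludes. ∎

### C.4 Small angles grow

The idea is that part of the difference between two nearby inputs keeps its size while the signal itself decays. We detect this part with a flat test vector.

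**Lemma 6.** *Fix $k\ge1$. Let $u^0,v^0$ be unit vectors whose angle $\theta_0>0$ tends to $0$ as $n\to\infty$. Let $\mu$ be as in Lemma 1(c), for $C_1$ and the plane that they span. With probability tending to one,*
$$s(u^k,v^k)\ge\frac{\mu}{2\|u^k\|}\,s(u^0,v^0).$$

*Proof.* Rescale $v^0$ to $u^0+\eta\delta^0$, where $\eta=\tan\theta_0$ and $\delta^0$ is a unit vector orthogonal to $u^0$. Put $\delta^l=(v^l-u^l)/\eta$. By (2), $u^l$ and $\delta^l$ have norm $O_P(1)$. By (4) and Lemma 1(c), $\|u^l\|$ is bounded below for $l\le k$.

*Linearization.* At layer $l$, write $z=C_lu^{l-1}$, $\zeta=C_l\delta^{l-1}$ and $B_l=\alpha D_l+\beta\operatorname{diag}(\operatorname{sgn}z)$. Then $u^l=B_lz$ and, entrywise,
$$|\delta^l-B_l\zeta|\le2|\zeta|\,1\{|z|\le\eta|\zeta|\}.$$
Given the earlier layers, the right side has mean squared norm at most $K\|\delta^{l-1}\|^2\,\mathbb P(|z_0|\le\eta|\zeta_0|)^{1/2}$, which is $o_P(1)$. So $\|\delta^l-B_l\zeta\|=o_P(1)$.

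We also have $B_l^2=I+2\alpha\beta D_l\operatorname{diag}(\operatorname{sgn}z)$. Suppose $w$ is flat, $\|w'\|=O_P(1)$, and both depend only on earlier layers. Then Lemma 1(a,b) gives
$$\langle B_lC_lw,B_lC_lw'\rangle=\langle w,w'\rangle+o_P(1).\tag{9}$$

*The test vector.* In the first layer, let $y$ be the component of $\zeta$ orthogonal to $z$, and put $Y=\|y\|$. Then $Y\ge\mu$, and $y$ is a combination of $\zeta$ and $z$ with coefficients $O_P(1)$. Define
$$w^1=D_1y,\qquad w^l=B_lC_lw^{l-1}\quad(l\ge2).$$
We claim that $w^l$ is flat and that, up to errors $o_P(1)$,
$$\|w^l\|=Y,\qquad\langle w^l,u^l\rangle=0,\qquad\langle w^l,\delta^l\rangle=\alpha Y^2.\tag{10}$$

For $l=1$, Lemma 1(a) gives flatness. It also shows that the two inner products equal $\alpha\langle y,z\rangle=0$ and $\alpha\langle y,\zeta\rangle=\alpha Y^2$, up to $o_P(1)$.

For $l\ge2$, (10) follows from (9), the linearization and the induction hypothesis. It remains to prove that
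$$w^l=\alpha D_lC_lw^{l-1}+\beta\operatorname{sgn}(z)\,C_lw^{l-1}$$
is flat. The first term is flat by Lemma 1(a). For the second, let $\chi(z)=\max(-1,\min(1,z/\varepsilon))$. Since $w^{l-1}$ is flat and $\langle w^{l-1},u^{l-1}\rangle=o_P(1)$, Lemma 2 with $h(z,\xi)=\chi(z)\xi$ shows that $\chi(z)\,C_lw^{l-1}$ is flat for each fixed $\varepsilon$. Replacing $\chi$ by $\operatorname{sgn}$ adds a vector of conditional mean squared norm at most $K\|w^{l-1}\|^2(\varepsilon/\|u^{l-1}\|)^{1/2}$. Letting $\varepsilon\to0$ proves the claim.

*Conclusion.* Test the component of $\delta^k$ orthogonal to $u^k$ against $w^k$. Since $Y$ and $\|u^k\|$ are bounded below, (10) gives $\operatorname{dist}(\delta^k,\mathbb Ru^k)\ge\alpha Y-o_P(1)$. Therefore
$$s(u^k,v^k)\ge\frac{\eta\,(\alpha Y-o_P(1))}{\|u^k\|+o_P(1)}.$$
The lemma follows because $\eta\ge s(u^0,v^0)$, $Y\ge\mu$ and $\alpha>1/2$. ∎

We turn this into a drift inequality for a negative power of the separation, a device familiar from stochastic flows [3].

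*Proof (Theorem 5).* Put $s_l=s(u^l,v^l)$. Let $H_l$ now be the intersection of the first $l$ events $G$ of Lemma 5, applied to the normalized pairs $(u^{i-1},v^{i-1})$. Iterating that lemma and using Jensen's inequality,
$$\mathbb E[s_k^{-\nu};H_k]\le K^ks_0^{-\nu}\qquad(0<\nu\le1/8).\tag{11}$$

Choose $b<b'<b''<\gamma/2$. For unit inputs, let $W=\log(2\|u^k\|/\mu)$. By (2) and Lemma 1(c), $\mathbb E\max(W,0)\le K$ uniformly in $k$. Moreover,
$$\lim_{k\to\infty}\limsup_{n\to\infty}\sup_{\rm inputs}\mathbb P(W>-b''k)=0,$$
since otherwise we could extract an admissible sequence that contradicts Theorem 3. Hence we can fix $k$ such that, for all large $n$ and all inputs,
$$\mathbb E\max(W,-b''k)\le-b''k+K+b''k\,\mathbb P(W>-b''k)\le-b'k.$$
From now on, constants may depend on $k$.

Let $Z=\max(\log(s_0/s_k),-b''k)$ on $H_k$, and $Z=-b''k$ elsewhere. This variable is at least $-b''k$, and $\mathbb Ee^{Z/8}\le K$ by (11). As $n\to\infty$ and $\theta_0\to0$, Lemma 6 gives $Z\le\max(W,-b''k)$ with probability tending to one. By uniform integrability, $\limsup\mathbb EZ\le-b'k$.

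For $\nu\le1/16$, Taylor's formula gives $\mathbb Ee^{\nu Z}\le1+\nu\mathbb EZ+K\nu^2$. So there are $\nu,n_0,\theta_*>0$ such that $\mathbb Ee^{\nu Z}\le e^{-\nu bk}$ whenever $n\ge n_0$ and $0<\theta_0\le\theta_*$.

If $a=0$, assume for the moment that the inputs are nonnegative. Then $\theta_0>\theta_*$ implies $s_0\ge1/K$, and (11) covers this case. Combining the two cases,
$$\mathbb E[s_k^{-\nu};H_k]\le e^{-\nu bk}s_0^{-\nu}+K.\tag{12}$$

For general inputs, apply (11) to the first layer, after which both vectors are nonnegative if $a=0$. Then apply (12) to successive groups of $k$ layers, and (11) to the fewer than $k$ layers that remain. This gives
$$\mathbb E[s_L^{-\nu};H_L]\le K\big(1+e^{-\nu bL}s_0^{-\nu}\big).$$
Since $s_0\ge\sin\theta_0$, $s_L\le\theta_L$ and $\mathbb P(H_L^c)\le Lp_n$, Markov's inequality concludes. ∎

### C.5 The limiting angle

*Proof (Theorem 4).* Write $\Phi_k=F_{\tau_L}\circ\cdots\circ F_{\tau_{L-k+1}}$. We first show that, for each $\eta\in(0,1)$,
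$$\sup_{|r|\le1-\eta}|\Phi_k(r)-q_L|\to0\quad\text{in probability as }k\to\infty.\tag{13}$$
The law of the left side does not depend on $n$ or $L$.

Let $Z_k$ be the size of generation $k$ in Definition 2, and let $\mathbb P_g$ denote probability given $(g_l)$. Then $\Phi_k(r)=\mathbb E_g\,r^{Z_k}$. Fix $N$ and put $P_k=\mathbb P_g(1\le Z_k\le N)$. The process dies exactly at time $k+1$ with probability at least $P_kF_{\tau_{L-k}}(0)^N$, so this product tends to zero almost surely. By (6), its second factor is almost surely positive, and its law does not depend on $k$. Hence $P_k\to0$ in probability. The supremum in (13) is at most
$$q_L-\Phi_k(0)+P_k+(1-\eta)^N,$$
and (13) follows on letting $k\to\infty$ and then $N\to\infty$.

*Part 1.* Put $r_l=r(u^l,v^l)$. For $l=L-k$ with $k\ge0$ fixed, Lemmas 3 and 4 give
$$\cos\theta_l=\rho_l+(1-\rho_l)r_l+o_P(1),\qquad r_l=F_{\tau_l}(r_{l-1})+o_P(1).\tag{14}$$
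In particular,
$$-1+2F_{\tau_l}(0)-o_P(1)\le r_l\le\cos\theta_l+o_P(1).$$
Apply Theorem 5 with an exponent strictly between $\max(b,0)$ and $\gamma/2$. It gives $\limsup\mathbb P(\theta_{L-k}\le\varepsilon)\le K\varepsilon^\nu$, with $K$ independent of $k$. Hence for every $\varepsilon>0$ there is $\eta>0$, independent of $k$, such that
$$\limsup\mathbb P(|r_{L-k}|>1-\eta)\le\varepsilon.$$

Since $F_\tau(r)$ is jointly continuous, (14) gives $r_L=\Phi_k(r_{L-k})+o_P(1)$. Taking $k$ large in (13) yields $r_L-q_L\to0$ in probability. The first formula in (14) now gives $\cos\theta_L-\kappa_L\to0$.

*Part 2.* Normalize the inputs. By (2), $\mathbb E\|u^L-v^L\|^2\le e^{-2bL}$. By Theorem 3, $\|u^L\|=e^{-\gamma L/2+o_P(L)}$. So $\|u^L-v^L\|/\|u^L\|\to0$ in probability.

*The law of $\kappa_0$.* Clearly $\kappa_0\ge\rho_0\ge\rho_*$. For orthogonal inputs, Part 1 shows that $\cos\theta_L$ converges in law to $\kappa_0$. Theorem 5 then gives $\mathbb P(\kappa_0>\cos\varepsilon)\le K\varepsilon^\nu$ for small $\varepsilon$, so $\kappa_0<1$ almost surely.

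Finally, $\kappa_0\ge q_0\ge F_{\tau_0}(0)$. By (6), $F_\tau(0)\to1$ as $|\tau|\to\infty$, and $|\tau_0|\ge T(0)|g_0|$ is unbounded. So $1$ is in the support of $\kappa_0$. ∎

## D. Proofs of Section 5

*Proof (Proposition 6).* We supply the replacements for Lemmas 3–6. For unit vectors $u,v$, let $\tilde u=D_{j-1}C_{j-1}\cdots D_1C_1u$, and define $\tilde v$ likewise. By Lemma 1(a,b), these vectors are flat, and their Gram matrix is that of $C_1u,C_1v$ up to $o_P(1)$. Their norms are bounded below by Lemma 1(c). They are therefore regular, with $t(\tilde u)$ and $t(\tilde v)$ both $o_P(1)$.

Apply Lemma 3 to the last factor of the block. The output is regular with $t=T(0)+o_P(1)$, whatever the input. This replaces Lemma 4.

Now suppose that $u,v$ are regular with $t=T(0)+o_P(1)$, and put $\tau=g\,T(0)$. By (1) and Lemma 1(b), up to $o_P(1)$,
$$\|\tilde u\|^2=1-\rho_*+\rho_*g^2,\qquad r(\tilde u,\tilde v)=\frac{\tau^2+r(u,v)}{1+\tau^2}.$$
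By Lemma 3, the last factor preserves the norm and applies $F_0$ to the correlation, again up to $o_P(1)$. This is the analogue of Lemma 3 for a block, and it gives $\gamma=\psi(\rho_*)$. The new map is a probability generating function. Its value at $0$ is positive for $\tau\ne0$ and tends to $1$ as $|\tau|\to\infty$, as Section C.5 requires.

Lemmas 5 and 6 apply factor by factor. A factor without activation is the case $\alpha=1$, $\beta=0$. For such a factor, the first case in the proof of Lemma 5 works with either choice of $\Lambda$, and the proof of Lemma 6 is unchanged. The log-norm increment of a block is then a sum of $j$ uniformly integrable terms, and (11) holds for blocks. The proofs of Theorems 3, 4 and 5 now apply as written. ∎

*Proof (Proposition 7).* Let $u,v$ have norm $O_P(1)$. By Lemma 1(a), $Du$ and $Dv$ are flat, and they have the same Gram matrix as $u$ and $v$. Apply Lemma 2 to them, with $y=0$ and with $h$ equal to the product of the two activations minus its expectation. Up to $o_P(1)$, the inner product $\langle\phi(CDu),\phi(CDv)\rangle$ then equals $\mathbb E\,\phi(X)\phi(X')$, where $(X,X')$ is a centered Gaussian pair whose covariance is that Gram matrix. This expectation is continuous in the covariance, and $f(1)=1$. The claim follows by induction on $L$. ∎
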